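\documentclass[11pt,reqno,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\pee}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ent}{\mathsf s}
\newcommand{\ff}{\mathsf f}
\newcommand{\caI}{\mathcal I}
\newcommand{\caR}{\mathcal R}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\gcb}[1]{\mathrm{GCB}(#1)}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Gaussian concentration without uniqueness for\\
probabilistic cellular automata of infinite range}
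\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct, in every dimension, an attractive probabilistic cellular automaton
(PCA) with continuous and strictly positive transition probabilities that has two
translation-invariant stationary measures, one of which satisfies the Gaussian
concentration bound (GCB). The relative entropy density of one phase with respect to
the other is therefore positive, which is impossible for coexisting equilibrium
states. Moreover, GCB holds for a stationary measure and fails for its space-time
measure. The automaton has infinite range; the total influence of the spins within
distance $n$ can be kept below any prescribed positive function increasing to
infinity. We also prove two results for all continuous, strictly positive PCA. A phase
that heals periodic arrays of large holes has zero relative entropy density with
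respect to every other phase, and GCB for the space-time measure of a phase implies
$\bar d$-convergence to it from every translation-invariant initial measure.
\end{abstract}

\section{Introduction}

In this paper we ask whether concentration of a stationary measure of a noisy lattice
dynamics rules out a phase transition.

The Gaussian concentration bound (GCB) is McDiarmid's inequality for a dependent
random field, with a possibly larger constant. It holds for Gibbs measures in the
Dobrushin regime \cite{kuelske}, and for finitary codings of independent fields whose
coding volume has a second moment \cite{cgt}. In equilibrium it excludes coexistence:
a translation-invariant Gibbs measure that satisfies GCB is the only one for its
potential \cite{moles,cr}. This holds for every absolutely summable potential, however
slowly it decays. The reason is the variational principle. Two equilibrium states have
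zero relative entropy density, whereas GCB makes that density positive.

The stationary measures of a probabilistic cellular automaton (PCA) do not come with a
potential. If transition probabilities may vanish, GCB says nothing about uniqueness,
because the Dirac measure on an absorbing configuration satisfies it. For strictly
positive PCA of finite range, the known results all agree with the equilibrium picture.
Stationary space-time measures are Gibbs measures for a common potential
\cite{gold,lms}. If one translation-invariant stationary measure is Gibbs, then all of
them are Gibbs for the same potential \cite{kunsch,daipra}. A stationary Bernoulli
measure forces exponential ergodicity \cite{mt}.

Chazottes, Redig and Ugalde \cite{cru} deduced that a translation-invariant stationary
measure is the only one if its space-time measure satisfies GCB, or if it satisfies GCB
and is Gibbs. They also proved that, for contractive PCA, GCB passes from a measure to
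its space-time measure. They left open whether a stationary measure can satisfy GCB
while its space-time measure does not, and while other stationary measures exist
\cite[Remark 3.2]{cru}. They also left open whether space-time GCB implies convergence
to equilibrium \cite[Remark 4.1]{cru}.

We study these questions for translation-invariant PCA with continuous and strictly
positive transition probabilities. By a \emph{phase} we mean a translation-invariant
stationary measure. Our results are the following.

\begin{enumerate}
\item GCB does not imply uniqueness (Theorem \ref{main}, the main result). There is an
attractive two-state PCA of infinite range, uniformly as close as we wish to fair coin
tossing, whose extremal phases $\nu_-$ and $\nu_+$ differ although $\nu_-$ satisfies
GCB. The relative entropy density of $\nu_+$ with respect to $\nu_-$ is positive, and
the space-time measure of $\nu_-$ does not satisfy GCB.
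\item The second phase has to be fragile (Theorem \ref{heal}). A phase that heals
periodic arrays of large holes has zero relative entropy density with respect to every
phase. It cannot coexist with another phase that satisfies GCB.
\item Space-time GCB implies relaxation (Theorem \ref{relax}). If the space-time
measure of a phase $\nu$ satisfies GCB, then $\sum_n\bar d(\mu P^n,\nu)^2<\infty$ for
every translation-invariant $\mu$.
\end{enumerate}

To our knowledge, the first result is the first example of a continuous, strictly
positive PCA with two phases at positive relative entropy density. That the restriction
of a Gibbs measure to a layer can lose the variational principle goes back to
Schonmann's work on the Ising model \cite{schonmann}; see also
\cite[Section 4.1]{cru}. Here this happens on a time layer of a PCA.

The infinite range is a real restriction. In \cite{cru} the rule is assumed to have
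absolutely summable Fourier coefficients, and we do not obtain this. We obtain that the
total influence of the spins within distance $n$ grows as slowly as we wish. For finite
range we prove only that the space-time concentration constant cannot be bounded in
terms of the stationary one and the noise level (Corollary \ref{finite}). Whether GCB
implies uniqueness for finite range, or in the class of \cite{cru}, remains open. The
second and third results apply to the strictly positive PCA of both classes.

The rule is a mixture of tests on rapidly growing scales, as in the $g$-function of
Bramson and Kalikow \cite{bk}. A window that passes the test of level $k$ receives a
small bias towards the value $1$. The test has two parts. The first detects the bias of
level $k+1$, so that no finite droplet can sustain itself. A fluctuation can imitate
this bias at a cost per site that tends to zero with $k$, which threatens to make large
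droplets cheap. The second part prevents this. It requires that the window be covered
by successful windows of level $k-1$, up to a fraction that is smaller than this cost.
Every fluctuation then pays a fixed price for each site it adds to the droplet.

The survival of the upper phase is proved by a block comparison with oriented
percolation, in the manner of \cite{bd}. Tracing a deviation back to a set of faults
follows Toom \cite{toom}, and faults of all levels appear in the work of G\'acs
\cite{gacs}. The closest precedent we know for the second result is the droplet estimate
of Fern\'andez and Toom \cite{fertoom} for totally asymmetric noise.

{\em Organization of the Paper}.
Section \ref{setting} fixes the notation. In Section \ref{construction} we state the
main theorem, construct the automaton and show that its upper phase survives. In Section
\ref{lower} we prove GCB for the lower phase. Section \ref{unique} contains the two
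general results and can be read independently of Sections \ref{construction} and
\ref{lower}.

\section{Setting and basic notions}\label{setting}

\subsection{Configurations and relative entropy}

Let $\Omega=\{0,1\}^{\Z^d}$, with the product topology and the coordinatewise order.
We write $\sigma(x)$ for the spin at $x$, $\tau_x$ for the translations, and
$\underline0,\underline1$ for the constant configurations. Intervals are intervals of
integers, and $\av{F}{I}=|I|^{-1}\sum_{y\in I}F(y)$. The oscillation $\delta_xf$ of a
function $f$ is the largest change of $f$ caused by flipping the spin at $x$, and
$\|\delta f\|_p$ is the $\ell^p$-norm of $(\delta_xf)_x$.

For finite $\Lambda$, let $\ent_\Lambda(\mu|\nu)$ be the relative entropy of the
marginals on $\Lambda$. The lower limit of $\ent_\Lambda(\mu|\nu)/|\Lambda|$ along
centered cubes is denoted by $\ent_*(\mu|\nu)$, and the limit, if it exists, by
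$\ent(\mu|\nu)$. For translation-invariant $\mu,\nu$, the distance $\bar d(\mu,\nu)$ is
the minimal probability of disagreement at the origin over translation-invariant
couplings. It equals the supremum of $\int f\dd\mu-\int f\dd\nu$ over local $f$ with
$\|\delta f\|_1\leq1$; see \cite{collet}.

\subsection{Gaussian concentration bound}

\begin{definition}
A probability measure $\mu$ on $\Omega$, or on the space of space-time configurations,
satisfies $\gcb C$ if, for every local function $f$,
\[
\log\int \e^{f-\int f\dd\mu}\dd\mu\leq \frac C2\,\|\delta f\|_2^2 .
\]
\end{definition}

This property passes to weak limits. It also passes to products, as one sees by
integrating out the factors one at a time. If $\mu,\nu$ are translation invariant and
$\nu$ satisfies $\gcb C$, then by \cite{cr}
\begin{equation}\label{transport}
\ent_*(\mu|\nu)\geq \frac{\bar d(\mu,\nu)^2}{2C}.
\end{equation}

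We will use the following form of Hoeffding's inequality. Let $Y(y)\in[0,1]$, $y\in\Z$,
have mean $m$, and suppose that the variables in each residue class modulo $D$ are
independent. H\"older's inequality over the $D$ classes gives
\begin{equation}\label{hoeffding}
\pee\big(\pm(\av YI-m)\geq u\big)\leq \exp\big(-2u^2|I|/D\big),\qquad u>0 .
\end{equation}

\subsection{Probabilistic cellular automata}

Throughout, a PCA is given by a \emph{continuous} function $p_0:\Omega\to(0,1)$. Put
$p_x=p_0\circ\tau_x$. Given the present configuration $\eta$, the spins at the next
time are independent, and the spin at $x$ equals $1$ with probability $p_x(\eta)$. By
compactness, $p_0$ is bounded away from $0$ and $1$. We denote the transition operator
by $P$, the space-time measure with initial law $\mu$ by $\pee_\mu$, and the set of
translation-invariant stationary measures by $\caI_\tau$.

The PCA is \emph{attractive} if $p_0$ is nondecreasing. In that case the limits
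$\nu_-=\lim_n\delta_{\underline0}P^n$ and $\nu_+=\lim_n\delta_{\underline1}P^n$ exist
and belong to $\caI_\tau$. They are the smallest and the largest stationary measure in
the stochastic order.

\section{Coexistence of phases in the presence of GCB}\label{construction}

\subsection{The main result}

\begin{theorem}[GCB does not imply uniqueness]\label{main}
Let $d\geq1$ and $0<\varepsilon<1/2$, and let $\omega$ be a positive, nondecreasing,
unbounded function on the positive integers. There exist $C<\infty$ and an attractive
PCA on $\{0,1\}^{\Z^d}$, with a continuous rule of infinite range satisfying
$\frac12\leq p_0\leq\frac12+\varepsilon$, such that the following hold.
\begin{enumerate}[\textup{(}a\textup{)}]
\item The measure $\nu_-$ and all the measures $\delta_{\underline0}P^n$ satisfy
$\gcb C$.
\item The density of ones is at most $\frac12+\frac\varepsilon2$ under $\nu_-$ and at
least $\frac12+\frac{3\varepsilon}4$ under $\nu_+$, and
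\[
\ent_*(\nu_+|\nu_-)\geq \frac{\varepsilon^2}{32C}>0 .
\]
\item The space-time measure $\pee_{\nu_-}$ does not satisfy GCB with any constant.
\item $\sum_{|x|\leq n}\delta_xp_0\leq\omega(n)$ for all $n\geq1$.
\end{enumerate}
\end{theorem}

The proof is completed in Section \ref{endproof}. It suffices to treat $d=1$, since in
higher dimension we can run independent copies on parallel lines. We assume $d=1$ until
the end of Section \ref{lower}.

\subsection{The automaton}

Put $a_k=\varepsilon2^{-k}$ for $k\geq1$. Level $k$ has three parameters, chosen in
Section \ref{parameters}: a length $N_k$, a threshold $\rho_k>0$ and a tolerance
$\theta_k\in(0,1)$. Let $R_k=N_1+\dots+N_k$, with $R_k=0$ for $k\leq0$. A
\emph{$k$-window} is an interval $I$ of $N_k$ sites. We write $I^+$ for $I$ enlarged by
$R_{k-1}$ sites on each side.

Let $\chi(u)=\min\{1,\max\{0,u\}\}$ and $g_0\equiv1$. For $k\geq1$ define recursively
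\begin{align*}
\varphi_k(I,\eta)&=\min\left\{
\chi\Big(\frac{\av\eta I-\rho_k}{a_{k+1}/8}\Big),\;
\chi\Big(\frac{\av{g_{k-1}(\cdot,\eta)}I-(1-\theta_k)}{\theta_k/2}\Big)\right\},\\
g_k(x,\eta)&=\max\{\varphi_k(I,\eta): I\text{ is a $k$-window containing }x\}.
\end{align*}
These functions are nondecreasing in $\eta$. The first depends only on the spins in
$I^+$, and the second only on those within distance $R_k$ of $x$. The automaton is
\begin{equation}\label{rule}
p_x(\eta)=\frac12+\sum_{k\geq1}a_k\,g_k(x,\eta).
\end{equation}
The series converges uniformly, so this is an attractive PCA with
$\frac12\leq p_0\leq\frac12+\varepsilon$.

We use two finite-range approximations. The automaton $P_k$ is obtained from
\eqref{rule} by replacing $g_j$ by $1$ for all $j>k$. The automaton $P_k^-$ is obtained
by replacing these $g_j$ by $0$. Both have range at most $R_k$. We set $P_{-1}=P_0$.

All trajectories are driven by the same noise. This consists of independent variables
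$K_t(x)$ and $U_t(x)$, $(x,t)\in\Z^2$. The variable $U_t(x)$ is uniform on $[0,1)$. The
variable $K_t(x)$ equals $0$, $k\geq1$ or $\infty$ with probabilities $\frac12$, $a_k$
and $\frac12-\varepsilon$. We set
\[
\eta_t(x)=\begin{cases}
1&\text{if }K_t(x)=0,\\
\ind\{U_t(x)<g_k(x,\eta_{t-1})\}&\text{if }K_t(x)=k,\ 1\leq k<\infty,\\
0&\text{if }K_t(x)=\infty,
\end{cases}
\]
with the corresponding replacements for $P_k$ and $P_k^-$. This coupling is monotone in
the initial configuration and in the functions $g_k$.

We say that $P_k$ \emph{coalesces} if the probability that its trajectories from
$\underline0$ and $\underline1$ differ at the origin after $t$ steps decays
exponentially in $t$. It then has a unique stationary measure $\mu_k$, whose density of
ones we denote by $m_k$. Starting further and further in the past, we also obtain a
stationary trajectory that is a function of the noise. Clearly $P_0$ coalesces, and
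$m_{-1}=m_0=\frac12+\varepsilon$.

\subsection{Adding one level}

The next result says that a new test on a very large scale does little harm, provided
that typical configurations pass it.

\begin{proposition}\label{add}
Fix $k\geq1$, the parameters of the levels below $k$, and $\rho_k,\theta_k$. Assume that
$P_{k-1}$ coalesces and that
\begin{equation}\label{margin}
m_{k-1}\geq\rho_k+\frac{a_{k+1}}4,\qquad
\int g_{k-1}(0,\cdot)\dd\mu_{k-1}\geq1-\frac{\theta_k}4 .
\end{equation}
Then $P_k$ coalesces for all large $N_k$. As $N_k\to\infty$, we have $m_k\to m_{k-1}$
and $\int g_k(0,\cdot)\dd\mu_k\to1$.
\end{proposition}

\begin{proof}
Write $N=N_k$ and $R=R_{k-1}$, and put
\[
T=\lfloor\sqrt N\rfloor,\qquad b=\min\{a_{k+1}/16,\theta_k/8\},\qquad
\Theta=\lceil24/b\rceil\,T .
\]
We take $N$ large throughout. For an interval $J$, let $J^{(r)}$ be $J$ enlarged by $r$
sites on each side, or shrunk if $r<0$. The \emph{cells} are $B_i=[3Ni,3N(i+1))$. The
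\emph{core} of $B_i$ is $B_i^{(-RT)}$. It has more than $R_k$ sites.

\smallskip\noindent\emph{Step 1: good boxes.}
Let $\xi$ be the stationary trajectory of $P_{k-1}$. Let $\bar\xi_t$ be the
configuration at time $t$ of the $P_{k-1}$-trajectory started from $\underline1$ at time
$t-T$, so that $\bar\xi_t\geq\xi_t$. Call $(y,t)$ \emph{forgetful} if starting from
$\underline0$ instead gives the same spin at $(y,t)$. In that case every
$P_{k-1}$-trajectory started at time $t-T$ has the spin $\xi_t(y)$ there.

Call $(i,n)$ \emph{good} if all points of the box $B_i^{(9N)}\times[n\Theta,(n+1)\Theta]$
are forgetful, and
\[
\av{\bar\xi_t}I\geq m_{k-1}-b,\qquad
\av{g_{k-1}(\cdot,\bar\xi_t)}I\geq1-\frac{\theta_k}4-b
\]
for every $k$-window $I$ and time $t$ such that $I^+\times\{t\}$ lies in the box. The
box has $O(N^{3/2})$ points. By coalescence, and by \eqref{hoeffding} with
$D=2R(T+1)+1$, each of these conditions fails with probability $O(\e^{-c\sqrt N})$ for
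some $c>0$. So $(i,n)$ is good with probability tending to $1$. The range of dependence
of these events, in the index $(i,n)$, is bounded uniformly in $N$.

\smallskip\noindent\emph{Step 2: growth.}
Let $\eta$ be a $P_k$-trajectory. Say that it \emph{occupies} $(i,n)$ if
$\eta_{n\Theta}\geq\xi_{n\Theta}$ on $B_i$. We claim that if $\eta$ occupies a good
$(i,n)$, then
\begin{enumerate}[(i)]
\item $g_k(\cdot,\eta_{n\Theta})=1$ on $B_i$;
\item $\eta_t\geq\xi_t$ on the core of $B_i$ for $n\Theta\leq t\leq(n+1)\Theta$;
\item $\eta$ occupies $(j,n+1)$ for $|j-i|\leq2$.
\end{enumerate}
Let $\ell=\lceil bN/2\rceil$. Suppose that $\eta_t\geq\xi_t$ on an interval $J$, where
$B_i\subset J\subset B_i^{(6N)}$ and $[t,t+T]\subset[n\Theta,(n+1)\Theta]$. We show by
induction on $s\in[0,T]$ that
\[
\eta_{t+s}\geq\xi_{t+s}\ \text{ on }J^{(-Rs)},\qquad
g_k(\cdot,\eta_{t+s})=1\ \text{ on }J^{(\ell)}.
\]
Assume the first statement at $s$. A $k$-window $I\subset J^{(\ell)}$ has at most
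$\ell+R(T+1)\leq bN$ sites outside $J^{(-R(T+1))}$. The two averages that enter
$\varphi_k(I,\eta_{t+s})$ are therefore at least
\[
m_{k-1}-2b\geq\rho_k+\frac{a_{k+1}}8\qquad\text{and}\qquad
1-\frac{\theta_k}4-2b\geq1-\frac{\theta_k}2 .
\]
So $\varphi_k(I,\eta_{t+s})=1$, which gives the second statement. The next update on
$J^{(\ell)}$ is then that of $P_{k-1}$, which is monotone and has range at most $R$.
This gives the first statement at $s+1$.

All $T$ updates on $J^{(\ell)}$ are those of $P_{k-1}$. By forgetfulness,
$\eta_{t+T}=\xi_{t+T}$ on $J^{(\ell-RT)}$. Since $\ell-RT\geq bN/4$, repeating the
argument $\lceil24/b\rceil$ times proves the claim.

\smallskip\noindent\emph{Step 3: oriented percolation.}
Open the two bonds from $(i,n)$ to $(i+1,n+1)$ and $(i+2,n+1)$ when $(i,n)$ is good.
This is a finitely dependent oriented bond percolation on a copy of the square lattice.
By \cite{lss}, it dominates an independent one whose parameter tends to $1$ as
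$N\to\infty$. We use two facts about the independent model \cite{durrett}. Its
percolation probability tends to $1$ with the parameter. In the supercritical regime,
the probability that no point of a finite set $A$ in a row starts an infinite path is at
most $C'\e^{-c'|A|}$, with $c'>0$. The same applies to the steps $-1,-2$ in place of
$+1,+2$.

\smallskip\noindent\emph{Step 4: coalescence.}
After one step, any trajectory dominates a field of fair coins. It is thus enough to
compare two $P_k$-trajectories $\eta\leq\eta'$, where $\eta'_0=\underline1$ and $\eta_0$
is a field of fair coins independent of the noise. Let $A$ be the set of $i$ such that
$\eta_0=1$ on $B_i$. This is a Bernoulli set of positive density, independent of the good
boxes. Fix $n_0\geq2$. By Step 3, except with probability exponentially small in $n_0$,
there are two infinite paths of good points $(u_n,n)$ and $(v_n,n)$ with
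\begin{gather*}
u_0\in A\cap[-n_0/2,-1],\qquad u_{n+1}-u_n\in\{1,2\},\\
v_0\in A\cap[1,n_0/2],\qquad v_{n+1}-v_n\in\{-1,-2\}.
\end{gather*}
By (iii), $\eta$ occupies both paths. At the points $(y,t)$ of a good box with $t\geq T$
we have $\eta'_t(y)\leq\bar\xi_t(y)=\xi_t(y)$. Hence, for $n\geq1$, the two trajectories
agree at time $n\Theta$ on the cells whose index is within $2$ of $u_{n-1}$ or of
$v_{n-1}$. They also agree on the cores of $B_{u_n}$ and $B_{v_n}$ throughout
$[n\Theta,(n+1)\Theta]$.

At the first $n$ with $v_n\leq u_n$ we have $u_{n-1}-2<v_n\leq u_n\leq u_{n-1}+2$. So the
trajectories agree at time $n\Theta$ on all cells with index in $[v_n,u_n]$. This
property passes from $n$ to $n+1$, because no disagreement can cross the two cores, which
are wider than the range of $P_k$. Since $v_{n_0}<0<u_{n_0}$, the trajectories agree at
$(0,n_0\Theta)$. The probability that the trajectories from $\underline0$ and
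$\underline1$ disagree is nonincreasing in time, so $P_k$ coalesces.

\smallskip\noindent\emph{Step 5: the limits.}
The trajectory $\eta'$ occupies every $(i,0)$. With probability tending to $1$ as
$N\to\infty$, uniformly in $n$, the point $(0,n)$ is good and is reached by an open path
from row $0$. On this event $\eta'_{n\Theta}(0)\geq\xi_{n\Theta}(0)$ and
$g_k(0,\eta'_{n\Theta})=1$. Let $n\to\infty$, and note that $m_k\leq m_{k-1}$ by
monotonicity.
\end{proof}

\subsection{Choice of the parameters}\label{parameters}

The order of the choices matters. The tolerance of level $k$ must be smaller than the
cost per site of a fluctuation at level $k$, and larger than the failure probability of
level $k-1$. We therefore define that cost by means of $P_{k-2}$.

Suppose that $P_{k-2}$ has been fixed and coalesces. Choose $T_k\geq1$ such that the
density of $\delta_{\underline1}P_{k-2}^{T_k}$ is at most $m_{k-2}+a_{k+1}/4$, and put
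\[
\rho_k=m_{k-2}-\frac{a_{k+1}}2,\quad D_k=2T_kR_{k-2}+1,\quad
c_k=\frac{a_{k+1}^2}{8D_k},\quad \gamma_k=\frac{c_k}{6T_k2^k}.
\]
Choose $\theta_k\in(0,\gamma_k]$ so small that, for every $N$, a set of $4N$ points has
at most $\e^{\gamma_kN/8}$ subsets of size at most $3\theta_kN$. This is possible by the
entropy bound for binomial sums. Finally, let $\Gamma_0=0$ and
$\Gamma_k=\max\{8/a_{k+1},10\Gamma_{k-1}/\theta_k\}$.

We now choose $N_1,N_2,\ldots$ in turn. When $N_k$ is to be chosen, $P_{k-1}$ is fixed,
and so are the above constants with indices $k$ and $k+1$. Take $N_k$ so large that, with
$w_k=\gamma_kN_k$,
\begin{enumerate}[(P1)]
\item $P_k$ coalesces, $m_k\geq m_{k-1}-a_{k+2}/4$, and
$\int g_k(0,\cdot)\dd\mu_k\geq1-\theta_{k+1}/4$;
\item $N_k>D_k$, $\ \theta_kN_k\geq2R_{k-1}$, and $N_k\leq\e^{c_kN_k/2}$;
\item $64(k+1)^2N_k^2\,\e^{-w_k/4}\leq2^{-k-1}$;
\item $\Gamma_k\min\{5,3n/N_k\}\leq2^{-k}\omega(n)$ for all $n\geq1$.
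\end{enumerate}
Condition (P1) can be met by Proposition \ref{add}. Indeed, \eqref{margin} holds for
$k=1$, and (P1) at level $k$ gives \eqref{margin} at level $k+1$. The other conditions
hold for all large $N_k$; for (P4) we use that $\omega$ is positive and tends to
infinity. Note that (P2) gives $R_{k-1}\leq N_k$ and (P3) gives $w_k\geq k+1$.

\begin{lemma}\label{upper}
The density of $\nu_+$ is at least $\frac12+\frac{3\varepsilon}4$, and statement
\textup{(d)} of Theorem \ref{main} holds.
\end{lemma}

\begin{proof}
By (P1), $m_k\geq\frac12+\varepsilon-\varepsilon/16$ for all $k$. The rules of $P_k$
converge uniformly to that of $P$, so every weak limit point of $(\mu_k)$ is stationary
for $P$. It is dominated by $\nu_+$, which proves the first claim.

For the second, we show by induction that
\[
\delta_y\,g_k(x,\cdot)\leq\frac{\Gamma_k}{N_k}\,\ind\{|x-y|\leq2N_k\}.
\]
The bound at level $k-1$ gives $\sum_x\delta_yg_{k-1}(x,\cdot)\leq5\Gamma_{k-1}$, and
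this is also true for $k=1$. Flipping one spin thus changes the two arguments of $\chi$
by at most $8/(a_{k+1}N_k)$ and $10\Gamma_{k-1}/(\theta_kN_k)$. The function $\chi$,
minima and maxima preserve such bounds, and $R_k\leq2N_k$. Now sum over $|y|\leq n$ and
over $k$, and use (P4).
\end{proof}

\section{GCB for the lower phase}\label{lower}

\subsection{A criterion for GCB}

We approximate the lower phase from below by finitely dependent fields. The radius at
which the approximation becomes exact need not be recognizable from the noise within
that radius, so the criterion of \cite{cgt} for finitary codings does not apply directly.
We use a joint tail bound instead. Recall that a random field is \emph{associated} if any
two nondecreasing local functions of it have nonnegative covariance.

\begin{proposition}\label{criterion}
Let $X=(X_x)_{x\in\Z}$ be an associated $\{0,1\}$-valued field, and let $(W_y)_{y\in\Z}$
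be independent random elements. Suppose that there are $\{0,1\}$-valued variables
$X_x^0\leq X_x^1\leq\cdots$ and finite random integers $\caR_x\geq0$ with the following
properties.
\begin{enumerate}[\textup{(}i\textup{)}]
\item $X^r_x$ is a function of $(W_y)_{|y-x|\leq r}$, and $X_x^r=X_x$ for
$r\geq\caR_x$.
\item There is $c>0$ such that, whenever $r_i\geq1$ and the finitely many intervals
$[x_i-r_i,x_i+r_i]$ are disjoint,
\[
\pee\big(\caR_{x_i}=r_i\text{ for all }i\big)\leq\exp\Big(-c\sum_ir_i\Big).
\]
\end{enumerate}
Then the law of $X$ satisfies $\gcb C$, where $C$ depends only on $c$.
\end{proposition}

\begin{proof}
The constants $A_1,A_2,\ldots$ below depend only on $c$.

\smallskip\noindent\emph{Step 1: large radii.}
Let $0\leq\beta_x\leq c/10$ be finitely supported, and let $n_x\geq0$ be integers. We
claim that
\begin{equation}\label{tail}
\log\E\exp\Big(\sum_x\beta_x\ind\{\caR_x>n_x\}\Big)\leq A_1\sum_x\beta_x(n_x+2)^{-3}.
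\end{equation}
Go through the sites $x$ with $\beta_x>0$ and $\caR_x>n_x$ in order of decreasing
$\caR_x$. Select a site if $[x-\caR_x,x+\caR_x]$ is disjoint from the intervals already
selected. For each site $x$ considered there is a selected $z$ with $|x-z|\leq2\caR_z$
and $n_x<\caR_z$. The sum in the exponent is therefore at most the sum of $b(z,\caR_z)$
over the selected $z$, where
\[
b(z,r)=\sum_{x:\,|x-z|\leq2r,\ n_x<r}\beta_x\leq\frac{cr}2 .
\]
Write each $\e^{b}$ as $1+(\e^b-1)$, expand the product, and apply (ii) to every family
of disjoint intervals. This bounds the left side of \eqref{tail} by
\begin{align*}
\sum_{z}\sum_{r\geq1}\e^{-cr}\big(\e^{b(z,r)}-1\big)
&\leq\sum_{z}\sum_{r\geq1}b(z,r)\,\e^{-cr/2}\\
&=\sum_x\beta_x\sum_{r>n_x}(4r+1)\,\e^{-cr/2},
\end{align*}
and \eqref{tail} follows.

\smallskip\noindent\emph{Step 2: linear functions.}
We show that, for every finitely supported real $\alpha$,
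\begin{equation}\label{linear}
\log\E\exp\Big(\sum_x\alpha_x(X_x-\E X_x)\Big)\leq A_2\|\alpha\|_2^2 .
\end{equation}
Put $\alpha_*=\min\{1,c/20\}$. The sites with $|\alpha_x|>\alpha_*$ contribute at most
$\|\alpha\|_2^2/\alpha_*$ to the exponent, so we may assume $|\alpha_x|\leq\alpha_*$.
For $\alpha_x\neq0$, let $n_x\geq0$ be the largest integer with
$(n_x+1)^3|\alpha_x|\leq1$. Put $\Delta_x^0=X_x^0$ and $\Delta_x^r=X_x^r-X_x^{r-1}$.
These are Bernoulli variables with
$\E\Delta_x^r\leq\pee(\caR_x\geq r)\leq A_3\e^{-cr}$. We have
\[
\sum_x\alpha_x(X_x-\E X_x)\leq
\sum_{r\geq0}\ \sum_{x:\,n_x\geq r}\alpha_x(\Delta_x^r-\E\Delta_x^r)+V+\E V,
\]
where $V=\sum_x|\alpha_x|\ind\{\caR_x>n_x\}$. By Jensen's inequality, \eqref{tail} and
the choice of $n_x$,
\[
\E V\leq\tfrac12\log\E\e^{2V}\leq A_1\|\alpha\|_2^2 .
\]
Split the $r$-th inner sum into its $2r+1$ residue classes modulo $2r+1$. The terms in
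each class are independent. Apply H\"older's inequality with exponent $2$ for $V$ and
exponent $q_r=4(r+1)^2(2r+1)$ for each class; the reciprocals sum to less than $1$. If
$n_x\geq r$ then $q_r|\alpha_x|\leq8$, and a Bernoulli variable $\Delta$ satisfies
$\log\E\e^{u(\Delta-\E\Delta)}\leq\e^8u^2\,\E\Delta$ for $|u|\leq8$. The classes thus
contribute at most $\e^8A_3\sum_rq_r\e^{-cr}\|\alpha\|_2^2$ to the logarithm. This proves
\eqref{linear}.

\smallskip\noindent\emph{Step 3: general functions.}
We compare with a linear function, as in Newman \cite{newman}. Let $f$ be local and put
$h=\sum_x(\delta_xf)X_x$. If $f$ is nondecreasing, so is $h-f$. Association and Jensen's
inequality give $\E\e^h\geq\E\e^f\,\e^{\E h-\E f}$. By \eqref{linear},
\[
\log\E\e^{f-\E f}\leq A_2\|\delta f\|_2^2 .
\]
The same holds for nonincreasing $f$, with $-h$ in place of $h$. A general $f$ is the sum
of the monotone functions $f+h$ and $-h$, whose oscillations are at most $2\delta_xf$ and
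$\delta_xf$. The Cauchy--Schwarz inequality then gives $\gcb{20A_2}$.
\end{proof}

\subsection{Runs and faults}

Fix $\bar k,\bar n\geq1$, and let $\eta$ be the trajectory of $P_{\bar k}^-$ started from
$\underline0$ at time $-\bar n$. No estimate below depends on $\bar k$ or $\bar n$.

A \emph{run} is a triple $(k,I,t)$, where $k\leq\bar k$ and $I$ is a $k$-window with
$\varphi_k(I,\eta_t)>0$. We also call $I$ a $k$-run at time $t$. Thus $g_k(y,\eta_t)>0$
exactly when $y$ lies in a $k$-run at time $t$. There is no run at time $-\bar n$. A run
$(k,I,t)$ is \emph{unsupported} if no $(k+1)$-run at time $t-1$ meets $I$.

An unsupported run needs a large deviation of the noise. To express this, let $\zeta_t^k$
be the configuration at time $t$ of the $P_{k-2}$-trajectory started from $\underline1$
at time $t-T_k$. Put
\[
Y_t^k(y)=\zeta_t^k(y)\,\ind\{K_t(y)\neq k+1\}.
\]
A \emph{fault} is a triple $\ff=(k,i,t)$ with $k\geq1$ and $i,t\in\Z$. Its \emph{weight}
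is $w(\ff)=w_k$. Its windows are the $k$-windows with left endpoint in $[iN_k,(i+1)N_k)$.
Any two of them intersect, and each satisfies
\[
I^+\subset Q_\ff:=[(i-1)N_k,(i+3)N_k).
\]
The fault \emph{occurs} if $\av{Y_t^k}I>\rho_k$ for one of its windows $I$. A run
$(k,I,t)$ \emph{belongs} to the fault of level $k$ and time $t$ that has $I$ as a window.

\begin{lemma}\label{faults}
If an unsupported run belongs to $\ff$, then $\ff$ occurs. For every finite set $F$ of
faults,
\begin{equation}\label{product}
\pee(\text{all faults in $F$ occur})\leq\exp\Big(-\sum_{\ff\in F}w(\ff)\Big).
\end{equation}
\end{lemma}

\begin{proof}
By monotonicity, $\eta_t\leq\zeta_t^k$. If $(k,I,t)$ is unsupported, then $\eta_t(y)=0$
for all $y\in I$ with $K_t(y)=k+1$. Hence $\av{Y_t^k}I\geq\av{\eta_t}I>\rho_k$.

Since $K_t(y)=k+1$ implies $\zeta_t^k(y)=1$, we have
\[
\E Y_t^k(y)=\E\zeta_t^k(y)-a_{k+1}\leq\rho_k-\frac{a_{k+1}}4 .
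\]
By \eqref{hoeffding} with $D=D_k$ and by (P2), a fault of level $k$ occurs with
probability at most $N_k\e^{-c_kN_k}\leq\e^{-c_kN_k/2}$. Divide the faults $(k,i,t)$ of
level $k$ into $3T_k$ classes, according to $i$ modulo $3$ and $t$ modulo $T_k$. Faults
in the same class depend on disjoint parts of the noise. Apply H\"older's inequality with
exponent $3T_k2^k$ for each class of level $k$. This gives \eqref{product}, because
$w_k=c_kN_k/(6T_k2^k)$.
\end{proof}

Starting from a run $(k,I,t)$, pass to a $(k+1)$-run at time $t-1$ that meets it, if
there is one, and repeat. To be definite, always take the leftmost. As the levels are
bounded, we end at an unsupported run $(j,J,s)$, which we call the \emph{root} of
$(k,I,t)$. Since $R_{k-1}+N_k+\dots+N_{j-1}=R_{j-1}$, it satisfies
\begin{equation}\label{root}
j\geq k,\qquad s=t-(j-k),\qquad I^+\subset J^+ .
\end{equation}
For a given level and time, a site lies in exactly four of the intervals $Q_\ff$. Lemma
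\ref{faults} and (P3) therefore give, for $k\leq\bar k$,
\begin{equation}\label{rare}
\pee\big(g_k(y,\eta_t)>0\big)\leq\sum_j4\e^{-w_j}\leq\frac12 .
\end{equation}

\subsection{The volume cost of droplets}

The weight per site of a fault of level $k$ is $\gamma_k$, which tends to zero. The next
lemma is the central estimate. It shows that runs nevertheless have a cost per site that
does not depend on their level.

\begin{lemma}\label{volume}
Let $S\subset\Z$ be finite, and assign to each $y\in S$ a time $t_y$ and a level
$k_y\geq1$. Then
\[
\pee\big(\text{each $y\in S$ lies in a $k_y$-run at time $t_y$}\big)
\leq\e^{-\gamma_1|S|/6}.
\]
\end{lemma}

\begin{proof}
Let $\ff=(j,i,s)$ be a fault to which some unsupported run belongs. Let $H_\ff$ be the
union of the intervals $J^+$ over all such runs $(j,J,s)$. It is a subinterval of
$Q_\ff$. Let $G_\ff$ be the set of sites of $H_\ff$ that lie in a $(j-1)$-run at time
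$s$, with $G_\ff=\emptyset$ if $j=1$. We call $(H_\ff,G_\ff)$ the \emph{mark} of $\ff$.

Suppose that $j\geq2$. By the second part of the test, a $j$-run has fewer than
$\theta_jN_j$ sites where $g_{j-1}(\cdot,\eta_s)$ vanishes. The union of the runs
defining $H_\ff$ is covered by the leftmost and the rightmost of them. By (P2),
\[
|H_\ff\setminus G_\ff|\leq2\theta_jN_j+2R_{j-1}\leq3\theta_jN_j\leq3w_j .
\]
For $j=1$ we have $|H_\ff|\leq2N_1$. In all cases,
\begin{equation}\label{new}
|H_\ff\setminus G_\ff|\leq\frac3{\gamma_1}\,w(\ff).
\end{equation}
By the choice of $\theta_j$, a fault of level $j$ has at most $(4N_j)^2\e^{w_j/8}$
possible marks.

Assume that $S\neq\emptyset$ and that the event of the lemma holds. We trace the sites
backwards. Order the pairs $(t,k)$ lexicographically, time first. Initially every
$y\in S$ is \emph{pending}, with label $(t_y,k_y)$. At every stage, a pending site with
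label $(t,k)$ will lie in a $k$-run at time $t$. As long as there are pending sites, do
the following.
\begin{itemize}
\item Take the leftmost pending site $y$, with label $(t,k)$, and a $k$-run at time $t$
containing it. Record the fault $\ff=(j,i,s)$ to which its root belongs, together with
the mark of $\ff$.
\item Consider all pending sites of $H_\ff$ whose label is at least $(s,j)$. Give the new
label $(s,j-1)$ to those in $G_\ff$, and delete the others.
\end{itemize}
By \eqref{root}, $y\in H_\ff$ and $(t,k)\geq(s,j)$. So $y$ is deleted or its label
decreases. Only finitely many labels are available, so the procedure ends. Once $\ff$ has
been recorded, all pending sites of $H_\ff$ have labels below $(s,j)$, and so $\ff$ is
never recorded again. Every site is eventually deleted. By \eqref{new}, the recorded
faults have total weight $w\geq\gamma_1|S|/3$. They are distinct, and they all occur.

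It remains to count the possible records. The marked faults recorded so far determine the
pending sites and their labels, and hence the next $y$ and $(t,k)$. Given the level $j$ of
the next fault, \eqref{root} determines its time, and there are four choices for its
position. So there are at most $64N_j^2\e^{w_j/8}$ choices for the next marked fault at
level $j$. By \eqref{product}, a given record has probability at most
$\e^{-w}\leq\e^{-\gamma_1|S|/6}\,\e^{-w/2}$. By (P3), the sum over all records is at most
\[
\e^{-\gamma_1|S|/6}\sum_{n\geq1}\Big(\sum_j64N_j^2\,\e^{-3w_j/8}\Big)^n
\leq\e^{-\gamma_1|S|/6}.\qedhere
\]
\end{proof}

\subsection{Local approximation}

Put $X_x=\eta_0(x)$. The \emph{ancestors} of $x$ are defined recursively. Every run at
time $-1$ that contains $x$ is an ancestor. If $(k,I,t)$ is an ancestor, so is every run
at time $t-1$ that meets $I^+$. There are finitely many ancestors, and the root of an
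ancestor is an ancestor. Let $\caR_x$ be the smallest $r\geq0$ such that
\begin{equation}\label{inside}
I^+\times\{t\}\subset[x-r,x+r]\times[-r,-1]
\end{equation}
for every ancestor $(k,I,t)$ of $x$.

Given $x$ and $r$, modify the evolution as follows. In the step from $t$ to $t+1$,
replace $g_k(y,\cdot)$ by the maximum of $\varphi_k(I,\cdot)$ over those $k$-windows
$I\ni y$ that satisfy \eqref{inside}. An empty maximum is $0$, and the functions
$\varphi_k$ themselves are unchanged. Let $X_x^r$ be the resulting spin at $(x,0)$.

\begin{lemma}\label{local}
These variables satisfy the assumptions of Proposition \ref{criterion}, with
$W_y=(K_t(y),U_t(y))_{t\in\Z}$ and $c=\gamma_1/96$.
\end{lemma}

\begin{proof}
An attractive PCA started from a fixed configuration can be realized as a monotone
function of independent uniform variables. By Harris' inequality, $X$ is associated.

The variable $X_x^r$ depends only on the $W_y$ with $|y-x|\leq r$. The modified
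trajectory is nondecreasing in $r$ and lies below $\eta$. Suppose that $r\geq\caR_x$. We
show by induction on $t$ that it agrees with $\eta$ on $I^+\times\{t\}$ for each ancestor
$(k,I,t)$. Let $y\in I^+$, and consider a window containing $y$ at time $t-1$. If it is a
run, then it is an ancestor, so it satisfies \eqref{inside} and its test has the same
value in both trajectories. If it is not a run, its test vanishes in both. So the updates
at $(y,t)$ agree. The same argument at $(x,0)$ gives $X_x^r=X_x$. This proves (i).

To prove (ii), define the \emph{zone} of a fault $\ff=(j,i,s)$ as
$Q_\ff\times[s-1,s+j-1]$. If the root of a run $(k,I,t)$ belongs to $\ff$, then by
\eqref{root} this zone contains $I^+\times\{t-1,t\}$. A \emph{trail} $\pi$ from $x$ is a
finite sequence of distinct faults, each given with one of its windows, such that the
first zone contains $(x,-1)$ and consecutive zones intersect. Let $w(\pi)$ be its total
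weight and $S(\pi)$ the union of its chosen windows. The trail is \emph{realized} if each
chosen window is an unsupported run at the level and time of its fault.

A point lies in $4(j+1)$ zones of level $j$. Such a zone has $4(j+1)N_j$ points, and its
fault has $N_j$ windows. By (P3),
\begin{equation}\label{trails}
\sum_{\pi\text{ from }x}\e^{-w(\pi)/4}\leq
\sum_{n\geq1}\Big(\sum_j16(j+1)^2N_j^2\,\e^{-w_j/4}\Big)^n\leq1 .
\end{equation}

Suppose that $\caR_x=r\geq1$. For some ancestor $(k,I,t)$, the set $I^+\times\{t\}$
contains a point $(y,t)$ with $|y-x|=r$ or $t=-r$. Take a chain of ancestors leading from
$x$ to this one, and replace each by the fault of its root. Consecutive zones intersect.
Erase loops, and keep for each remaining fault the window of one of these roots. We obtain
a realized trail $\pi$ whose last zone contains $(y,t)$. Since roots are ancestors,
$S(\pi)\subset[x-r,x+r]$.

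If $t=-r$, the zones cover $r$ different times. As $w_j\geq j+1$, we get $w(\pi)\geq r$.
If $|y-x|=r$, the intervals $Q_\ff$ cover at least $r$ sites. Some disjoint subfamily of
them covers at least $r/2$ sites, and a window fills a quarter of $Q_\ff$. So
$|S(\pi)|\geq r/8$. In both cases
\begin{equation}\label{long}
S(\pi)\subset[x-r,x+r]\qquad\text{and}\qquad w(\pi)+|S(\pi)|\geq r/8 .
\end{equation}

Now let the intervals $[x_i-r_i,x_i+r_i]$ be disjoint, and fix trails $\pi_i$ from $x_i$
that satisfy \eqref{long} with $r=r_i$. The sets $S(\pi_i)$ are disjoint. The trails have
no fault in common, because two windows of one fault intersect. We can bound the
probability that all $\pi_i$ are realized by Lemma \ref{faults} and also by Lemma
\ref{volume}. The geometric mean of the two bounds is
\[
\prod_i\e^{-w(\pi_i)/2-\gamma_1|S(\pi_i)|/12}\leq
\prod_i\e^{-w(\pi_i)/4}\,\e^{-\gamma_1r_i/96}.
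\]
Summing over the trails with \eqref{trails} proves (ii).
\end{proof}

\subsection{Proof of the main result}\label{endproof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{criterion} and Lemma \ref{local}, the measures
$\delta_{\underline0}(P_k^-)^n$ satisfy $\gcb C$ with $C$ independent of $k$ and $n$. By
\eqref{rule} and \eqref{rare}, their density is at most $\frac12+\frac\varepsilon2$. The
rules of $P_k^-$ converge uniformly to that of $P$, so these measures converge weakly to
$\delta_{\underline0}P^n$ as $k\to\infty$. Letting also $n\to\infty$ gives (a) and the
bound on the density of $\nu_-$.

Lemma \ref{upper} gives (d) and the bound on the density of $\nu_+$. Hence
$\bar d(\nu_+,\nu_-)\geq\varepsilon/4$, and \eqref{transport} completes (b). Finally, (c)
follows from Theorem \ref{relax} below, applied with $\nu=\nu_-$ and $\mu=\nu_+$.
\end{proof}

\begin{corollary}\label{finite}
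For $d\geq1$ and $0<\varepsilon<1/2$, there is a sequence of attractive finite-range PCA
with $\frac12\leq p_0\leq\frac12+\varepsilon$ such that their smallest stationary
measures satisfy GCB with a common constant, while the best GCB constants of the
corresponding space-time measures tend to infinity.
\end{corollary}

\begin{proof}
Take the automata $P_k^-$. Their smallest stationary measures satisfy $\gcb C$. Since
$\delta_{\underline0}(P_k^-)^n$ increases in both $k$ and $n$, these measures converge to
$\nu_-$, and their space-time measures converge to $\pee_{\nu_-}$. A bounded subsequence
of constants would contradict Theorem \ref{main}(c).
\end{proof}

\section{When GCB does imply uniqueness}\label{unique}

In this section $P$ is any PCA on $\{0,1\}^{\Z^d}$ with a continuous, strictly positive
rule. It need not be attractive, and its range may be finite or infinite.

A \emph{forced evolution} is a translation-invariant random sequence
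$\sigma_0,q_1,\sigma_1,\ldots,q_n,\sigma_n$, with $\sigma_t\in\Omega$ and
$q_t\in[0,1]^{\Z^d}$, in which the spins $\sigma_t(x)$ are, given all preceding terms,
independent with means $q_t(x)$. Its \emph{cost} is
\[
\sum_{t=1}^n\E\,\mathrm{kl}\big(q_t(0)\,\big|\,p_0(\sigma_{t-1})\big),\qquad
\mathrm{kl}(q|p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.
\]
The PCA itself, with a translation-invariant initial law, has cost zero.

\begin{lemma}\label{cost}
Let $Q$ be the law of $(\sigma_0,\ldots,\sigma_n)$ in a forced evolution of cost $J$, and
let $\mu_0$ be the law of $\sigma_0$. For $\nu\in\caI_\tau$, along cubes $\Lambda$,
\[
\ent_{\Lambda\times[0,n]}(Q|\pee_\nu)\leq\ent_\Lambda(\mu_0|\nu)+J|\Lambda|+o(|\Lambda|).
\]
\end{lemma}

\begin{proof}
Write $p_x(1|\eta)=p_x(\eta)$ and $p_x(0|\eta)=1-p_x(\eta)$. Their logarithms are
uniformly continuous in $\eta$. Hence, uniformly in $\sigma$, the logarithm of the
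$\pee_\nu$-probability of the restriction of $\sigma$ to $\Lambda\times[0,n]$ is
\[
\log\nu(\sigma_0|_\Lambda)+\sum_{t=1}^n\sum_{x\in\Lambda}
\log p_x\big(\sigma_t(x)|\sigma_{t-1}\big)+o(|\Lambda|).
\]
Conditioning decreases Shannon entropy. So the entropy of $\sigma_t|_\Lambda$, given the
earlier spins in $\Lambda$, is at least $|\Lambda|$ times the mean entropy of a coin with
parameter $q_t(0)$. The chain rule gives the result.
\end{proof}

\subsection{Relaxation from space-time GCB}

\begin{theorem}\label{relax}
Let $\nu\in\caI_\tau$, and assume that $\pee_\nu$ satisfies $\gcb C$. Then every
translation-invariant probability measure $\mu$ satisfies
\[
\sum_{n\geq0}\bar d(\mu P^n,\nu)^2\leq2C\,\ent_*(\mu|\nu)<\infty .
\]
In particular $\caI_\tau=\{\nu\}$. If the PCA is attractive, then $\mu P^n\to\nu$ weakly
for every initial measure $\mu$.
\end{theorem}

\begin{proof}
Since $\nu=\nu P$ and the rule is strictly positive, $\ent_*(\mu|\nu)$ is finite. Take
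local functions $f_0,\ldots,f_n$ with $\|\delta f_t\|_1\leq1$, and put
\[
u_t=\int f_t\dd\mu P^t-\int f_t\dd\nu,\qquad
F(\sigma)=\frac1C\sum_{t=0}^nu_t\sum_{x\in\Lambda}f_t(\tau_x\sigma_t).
\]
By Young's inequality, $\|\delta F\|_2^2\leq C^{-2}|\Lambda|\sum_tu_t^2$. The function
$F$ depends on the spins in $\Lambda'\times[0,n]$ for a cube $\Lambda'$ with
$|\Lambda'|/|\Lambda|\to1$. The entropy inequality and GCB give
\[
\ent_{\Lambda'\times[0,n]}(\pee_\mu|\pee_\nu)\geq
\int F\dd\pee_\mu-\int F\dd\pee_\nu-\frac C2\|\delta F\|_2^2
\geq\frac{|\Lambda|}{2C}\sum_{t=0}^nu_t^2 .
\]
Apply Lemma \ref{cost} with cost zero, divide by $|\Lambda|$ and take the lower limit.
Then take the supremum over the $f_t$ and over $n$. In the attractive case, the
convergence from $\delta_{\underline0}$ and $\delta_{\underline1}$ implies convergence
from every initial measure.
\end{proof}

\subsection{Phases that heal large holes}

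For integers $M\geq2$ and $L\geq1$, let $H_{L,M}$ be a uniformly random translate of the
periodic set $[1,L]^d+ML\Z^d$. It has density $M^{-d}$.

\begin{definition}
A measure $\mu\in\caI_\tau$ \emph{heals large holes} if, for some $M\geq2$ and infinitely
many $L$, the following holds. Let $(\sigma,\sigma',H_{L,M})$ be any
translation-invariant random triple in which $\sigma$ has law $\mu$ and is independent of
$H_{L,M}$, and $\sigma'=\sigma$ outside $H_{L,M}$. Then the law $\mu'$ of $\sigma'$
satisfies $\liminf_n\bar d(\mu'P^n,\mu)=0$.
\end{definition}

No bound on the healing time is required.

\begin{theorem}\label{heal}
If $\mu\in\caI_\tau$ heals large holes, then $\ent(\mu|\nu)=0$ for every
$\nu\in\caI_\tau$. In particular, no $\nu\in\caI_\tau$ other than $\mu$ satisfies GCB.
\end{theorem}

\begin{proof}
Let $J_*$ be the infimum of the costs of forced evolutions, of any length, that start with
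law $\nu$ and end with law $\mu$. It is finite: take one step with
$q_1(x)=p_x(\tilde\sigma)$, where $\tilde\sigma$ has law $\mu$ and is independent of
$\sigma_0$. By Lemma \ref{cost} and restriction to the last time,
$\limsup\ent_\Lambda(\mu|\nu)/|\Lambda|\leq J_*$. We show that $J_*=0$.

Take such an evolution $(q_t,\sigma_t)_{t\leq n}$, of cost $J$, and an independent set
$H=H_{L,M}$ as in the definition. We switch off the forcing on $H$. Put
$\sigma'_0=\sigma_0$. Outside $H$, put $q'_t=q_t$ and $\sigma'_t=\sigma_t$. For $x\in H$,
put $q'_t(x)=p_x(\sigma'_{t-1})$ and draw $\sigma'_t(x)$ with fresh randomness. This is
again a forced evolution.

The event $0\in H$ contributes nothing to its cost. Given $0\notin H$, the distance from
$0$ to $H$ tends to infinity in probability as $L\to\infty$. By continuity and strict
positivity, the new cost is at most $(1-M^{-d})J+o(1)$ as $L\to\infty$.

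The configuration $\sigma'_n$ agrees outside $H$ with $\sigma_n$, which has law $\mu$. Let
it evolve under $P$, at no cost. Since $\mu$ heals large holes, at some time $m$ the law
of $\sigma'_m$ is as close to $\mu$ in $\bar d$ as we wish. Given $\sigma'_m$, draw
$\tilde\sigma$ with law $\mu$ from an optimal translation-invariant coupling. Take a last
step with $q'_{m+1}(x)=p_x(\tilde\sigma)$. The final law is exactly $\mu P=\mu$. By
continuity and strict positivity, the cost of this step is as small as we wish.

We conclude that $J_*\leq(1-M^{-d})J$. Taking the infimum over $J$ gives $J_*=0$. The last
assertion follows from \eqref{transport}.
\end{proof}

\begin{remark}
By Theorem \ref{heal}, the phase $\nu_+$ of Theorem \ref{main} does not heal large holes,
although it is stationary under a noise that creates holes of every size. The same would
have to be true of the second phase in any finite-range example.
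\end{remark}

\begin{thebibliography}{99}

\bibitem{bd}
M. Bramson, R. Durrett. A simple proof of the stability criterion of Gray and Griffeath.
Probab. Theory Related Fields 80 (1988), 293--298.

\bibitem{bk}
M. Bramson, S. Kalikow. Nonuniqueness in $g$-functions. Israel J. Math. 84 (1993),
153--160.

\bibitem{collet}
J.-R. Chazottes, P. Collet, F. Redig. Gaussian concentration, integral probability
metrics, and coupling functionals for infinite lattice systems. arXiv:2603.17861 (2026).

\bibitem{cgt}
J.-R. Chazottes, S. Gallo, D. Y. Takahashi. Finitary coding and Gaussian concentration
for random fields. arXiv:2602.14618 (2026).

\bibitem{moles}
J.-R. Chazottes, J. Moles, F. Redig, E. Ugalde. Gaussian concentration and uniqueness of
equilibrium states in lattice systems. J. Stat. Phys. 181 (2020), 2131--2149.

\bibitem{cr}
J.-R. Chazottes, F. Redig. Relative entropy, Gaussian concentration and uniqueness of
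equilibrium states. Entropy 24 (2022), 1513.

\bibitem{cru}
J.-R. Chazottes, F. Redig, E. Ugalde. Gaussian concentration bounds for probabilistic
cellular automata. arXiv preprint, July 2025.

\bibitem{daipra}
P. Dai Pra, P.-Y. Louis, S. Roelly. Stationary measures and phase transition for a class
of probabilistic cellular automata. ESAIM Probab. Stat. 6 (2002), 89--104.

\bibitem{durrett}
R. Durrett. Oriented percolation in two dimensions. Ann. Probab. 12 (1984), 999--1040.

\bibitem{fertoom}
R. Fern\'andez, A. Toom. Non-Gibbsianness of the invariant measures of non-reversible
cellular automata with totally asymmetric noise. Ast\'erisque 287 (2003), 71--87.

\bibitem{gacs}
P. G\'acs. Reliable cellular automata with self-organization. J. Stat. Phys. 103 (2001),
45--267.

\bibitem{gold}
S. Goldstein, R. Kuik, J. L. Lebowitz, C. Maes. From PCA's to equilibrium systems and
back. Comm. Math. Phys. 125 (1989), 71--79.

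\bibitem{kuelske}
C. K\"ulske. Concentration inequalities for functions of Gibbs fields with application to
diffraction and random Gibbs measures. Comm. Math. Phys. 239 (2003), 29--51.

\bibitem{kunsch}
H. K\"unsch. Time reversal and stationary Gibbs measures. Stochastic Process. Appl. 17
(1984), 159--166.

\bibitem{lms}
J. L. Lebowitz, C. Maes, E. R. Speer. Statistical mechanics of probabilistic cellular
automata. J. Stat. Phys. 59 (1990), 117--170.

\bibitem{lss}
T. M. Liggett, R. H. Schonmann, A. M. Stacey. Domination by product measures. Ann.
Probab. 25 (1997), 71--95.

\bibitem{mt}
I. Marcovici, S. Taati. Positive-rate PCA and IPS with stationary Bernoulli measures are
rapidly forgetful. arXiv:2605.16904 (2026).

\bibitem{newman}
C. M. Newman. Normal fluctuations and the FKG inequalities. Comm. Math. Phys. 74 (1980),
119--128.

\bibitem{schonmann}
R. H. Schonmann. Projections of Gibbs measures may be non-Gibbsian. Comm. Math. Phys. 124
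(1989), 1--7.

\bibitem{toom}
A. L. Toom. Stable and attractive trajectories in multicomponent systems. In
\emph{Multicomponent Random Systems}, Dekker, 1980, 549--575.

\end{thebibliography}
\end{document}
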